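\documentclass[10pt,a4paper]{article}
\usepackage{geometry,amssymb,amsmath,amsthm}
\allowdisplaybreaks
\def\de{{\rm d}}
\def\tr{\operatorname{tr}}
\def\dv{\operatorname{div}}
\def\eps{\varepsilon}
\newcommand{\jb}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}

\title{Exponentially most powerful tests and an uncertainty principle for discretely observed diffusion processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study tests of a simple hypothesis on a multidimensional ergodic diffusion observed at $n$ equidistant times in $[0,T]$, where $T\to\infty$ and $T/n\to0$. For levels $e^{-a_n}$ with $a_n=o(n)$, we obtain limit formulas for the logarithm of the smallest possible type II error. When the two diffusion matrices cross and $T\ll a_n\ll n$, the errors obey an uncertainty principle: the product of their logarithms is asymptotically an explicit multiple of $nT$. In this case we also obtain the R\'enyi divergences between the exact laws of the sample, on the scale $\sqrt{nT}$.

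We construct one test, depending only on the null hypothesis and the level, which attains these bounds simultaneously for all alternatives in a nonparametric class. At a fixed level it is therefore uniformly most powerful on the exponential scale. In contrast, the parametric quasi-likelihood ratio test and all the $\phi$-divergence tests can have efficiency zero on this scale.
\end{abstract}

\section{Introduction}

Diffusion processes describe systems which evolve randomly in continuous time, but they are usually known through finitely many equally spaced observations. Many tests are available for such data. Most of them share the same limit law and the same local power, so that first order theory cannot choose among them.

Let $X$ solve $\de X_t=b(X_t)\de t+\sigma(X_t)\de W_t$ in $\mathbb R^d$, with diffusion matrix $\Sigma=\sigma\sigma^\top$. We observe $X$ at the times $i\Delta$, $0\le i\le n$, and put $T=n\Delta$. The problem is
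$$H_0:(b,\Sigma)=(b_0,\Sigma_0)\quad\text{versus}\quad H_1:(b,\Sigma)\ne(b_0,\Sigma_0).$$
For parametric models, De Gregorio and Iacus (2011) proposed the statistics
\begin{equation}\label{phi}
T_{\phi,n}=2\sum_{i=1}^n\phi\big(e^{\mathbb H_i(\hat\theta_n)-\mathbb H_i(\theta_0)}\big),
\end{equation}
where $\mathbb H=\sum_i\mathbb H_i$ is the Euler contrast and $\hat\theta_n$ minimizes it. These statistics stand in for the $\phi$-divergences between the exact laws of the sample, which are not available in closed form. They have chi squared limits. In the simulations of that paper, neither one of them nor the quasi-likelihood ratio test was uniformly most powerful. This raises two questions: how powerful can a test be, and can one test be that powerful against all alternatives? We treat both on the exponential scale of Hodges and Lehmann (1956) and Hoeffding (1965).

Further tests with chi squared limits are due to Kitagawa and Uchida (2014), De Gregorio and Iacus (2018) and Kawai and Uchida (2020). Melnykova {\it et al.} (2023) gave nonasymptotic tests for the diffusion coefficient. Universally optimal error exponents are known for independent data (Hoeffding, 1965; Tusn\'ady, 1977) and finite Markov chains (Natarajan, 1985). Tecuapetla-G\'omez and Nussbaum (2012) found the exponents for simple hypotheses on locally stationary Gaussian processes. Large deviations of realized volatility were studied by Djellout {\it et al.} (1999) and Kanaya and Otsu (2012). Closest to our problem is the specific relative entropy of Gantert (1991), computed for scalar martingale diffusions by Backhoff-Veraguas and Unterberger (2023). It gives the typical value of the log-likelihood ratio, whose ergodic analogue is the exponent in Stein's lemma. We know of no earlier determination of the trade-off between the two errors for state dependent diffusion matrices, nor of a universal test attaining it.

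Let $e^{-B_n^*}$ be the smallest type II error at level $e^{-a_n}$ against an alternative $(b_1,\Sigma_1)$. Theorem \ref{main} gives the limit of $B_n^*/n$, and that of $B_n^*/T$ when $\Sigma_1\equiv\Sigma_0$. These are the two familiar speeds. A different regime appears if $\Sigma_0$ and $\Sigma_1$ agree at some point. Theorem \ref{cross} shows that
\begin{equation}\label{law}
\frac{a_nB_n^*}{nT}\to\frac{\kappa^2}{16}\qquad\text{whenever }T\ll a_n\ll n .
\end{equation}
Here $\kappa$ is the least nuclear norm, over the crossing points, of a normalized derivative of $\Sigma_1-\Sigma_0$. For $d=1$ the limit is the least value of $(\sigma_1'-\sigma_0')^2/8$ at a crossing point.

The order of magnitude in \eqref{law} has a simple explanation. Staying within $\eps$ of a crossing point costs entropy of order $T/\eps^2$, and imitating the other diffusion matrix there costs $n\eps^2$. The constant is a harmonic oscillator ground state energy, as in semiclassical analysis (Simon, 1983), although our proof uses no spectral theory.

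All these limits are attained by a single test. It is based on a quasi-likelihood ratio over a growing polynomial sieve, an idea going back to Neyman (1937). The sieve must detect confinement of the path as well as a wrong covariance. A finite dimensional model may miss the confinement, and this is why the tests \eqref{phi} can fail.

Section \ref{notation} fixes the setting, and Section \ref{prelim} provides two changes of measure. The test and the main theorems are in Section \ref{test}. Section \ref{comparison} concerns the tests \eqref{phi}, and Section \ref{scope} describes the cases left open. Auxiliary results are in the Appendix.

\section{Notation and basic assumptions}\label{notation}

We take $\sigma=\Sigma^{1/2}$, fix $X_0=x_0$ and write $x_i=X_{i\Delta}$. Throughout, $\Delta\to0$ and $T\to\infty$. No condition such as $n\Delta^2\to0$ is imposed, except in Section \ref{comparison}. Our conventions are as follows.
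\begin{itemize}
\item The dot and $|\cdot|$ denote the Euclidean product and norm, also for matrices. Positive constants $c,C$ may change between occurrences. Estimates are meant for large $n$.
\item We put $\jb x=(1+|x|^2)^{1/2}$ and $\omega(x)=(x,1)/\jb x$. The space $\mathcal P_m$ consists of the polynomials of degree at most $m$ in $\omega(x)$. The uniform closure of $\bigcup_m\mathcal P_m$ is denoted by $\mathcal C$. It consists of the continuous functions having radial limits at infinity, uniformly in the direction.
\item The empirical measure is $\nu_n=n^{-1}\sum_{i=1}^n\delta_{x_{i-1}}$. In sums over $i$, functions of the state are evaluated at $x_{i-1}$.
\item The relative entropy of $N(0,G)$ with respect to $N(0,S)$ is
$\mathsf k(G,S)=\frac12\{\tr(S^{-1}G)-d-\log\det(S^{-1}G)\}$.
\item For $z\in\mathbb R^d$ let $\zeta(z)=(z,(zz^\top-I)/\sqrt2)$. If $\xi\sim N(0,I)$, then $\zeta(\xi)$ is centered, with identity covariance on the space of pairs $v=(y,U)$ with $U$ symmetric. For $|v|\le1/2$ put
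$$\Psi(v)=\log Ee^{v\cdot\zeta(\xi)}=\tfrac12y^\top(I-\sqrt2U)^{-1}y-\tfrac12\log\det(I-\sqrt2U)-\tr U/\sqrt2 .$$
This function is strongly convex, and $\Psi(v)=\frac12|v|^2+O(|v|^3)$.
\end{itemize}

A model $(b,\Sigma)$ is {\it admissible} if it satisfies the following conditions:
\begin{itemize}
\item[$\mathcal A_1.$] $b$ is Lipschitz and $x\cdot b(x)\le C-c|x|^2$;
\item[$\mathcal A_2.$] $\Sigma$ is smooth, and $\Sigma$, $\Sigma^{-1}$ and the first two derivatives of $\Sigma$ are bounded;
\item[$\mathcal A_3.$] the entries of $\Sigma$ belong to $\mathcal C$.
\end{itemize}
The null model $(b_0,\Sigma_0)$ and the alternative $(b_1,\Sigma_1)$ are fixed and admissible. Their laws are $P_0,P_1$, and the laws of the sample are $P_0^n,P_1^n$. Under the null, $\mathcal L$ is the generator and $\mu_0$ is the invariant law.

The level is $e^{-a_n}$, where $\liminf a_n>0$ and $a_n=o(n)$. Fixed levels are included. We put $\bar a=a_n+T$, so that $\bar a\to\infty$ and $\bar a=o(n)$. For a possibly randomized test $\psi$ based on the sample, let
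$$B_n(\psi)=-\log E_1(1-\psi),\qquad B_n^*=\sup\{B_n(\psi):E_0\psi\le e^{-a_n}\}.$$

A {\it stationary pair} $(\nu,u)$ consists of a probability measure and a vector field such that $\int(|x|^2+|u|^2)\de\nu<\infty$ and
$$\int\big(u\cdot\nabla f+\tfrac12\Sigma_0\cdot\nabla^2f\big)\de\nu=0\qquad\text{for all }f\in C_c^\infty.$$
It is {\it regular} if $u$ is locally Lipschitz. Set $K(x)=\mathsf k(\Sigma_0(x),\Sigma_1(x))$ and
$J_j=\frac12\int|\sigma_0^{-1}(u-b_j)|^2\de\nu$ for $j=0,1$. The minimum of $J_0$ over $u$ is the rate function of Donsker and Varadhan (1975). With infima over stationary pairs, define
$$F(r)=\inf\Big\{\int K\de\nu:J_0\le r\Big\},\qquad H(r)=\inf\{J_1:J_0\le r\}.$$
By Lemma \ref{pairs},
$$F(0)=\int K\de\mu_0,\qquad F(\infty)=\inf_xK(x),\qquad H(0)=\frac12\int|\sigma_0^{-1}(b_1-b_0)|^2\de\mu_0.$$

Finally, let $w=(\sigma_0^{-1}\Sigma_1\sigma_0^{-1}-I)/\sqrt2$ and $\mathcal Z=\{w=0\}$. We say that the diffusion matrices {\it cross} if $\mathcal Z\ne\emptyset$ and $\liminf_{|x|\to\infty}|w(x)|>0$. Let $A(x)$ be the linear map $y\mapsto Dw(x)[\sigma_0(x)y]$ from $\mathbb R^d$ to the symmetric matrices, and let $A^\top$ be its adjoint. We put
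$$\kappa=\min_{x\in\mathcal Z}\tr\big(A(x)^\top A(x)\big)^{1/2}.$$
Thus $\kappa>0$ unless $\Sigma_1-\Sigma_0$ and its derivative vanish at a common point. No regularity of the set $\mathcal Z$ is required.

\section{Preliminary results}\label{prelim}

The first lemma compares a Gaussian step with the exact transition law. It combines the entropy minimizing drift of F\"ollmer (1985) with a rewriting of the Fokker--Planck equation used by Bogachev {\it et al.} (2016).

\begin{lemma}\label{step}
Let $p$ be the density of $X_\Delta$ given $X_0=x$ in an admissible model. Let $q$ be the density of $N(x+\Delta u,\Delta G)$, where $u\in\mathbb R^d$ and $G$ ranges over a compact set of positive definite matrices. Put
$$k=\tfrac\Delta2|\sigma(x)^{-1}u|^2+\mathsf k(G,\Sigma(x)),\qquad k'=\Delta(\jb x+k)^2.$$
Then
$$\int q\log\frac qp\le k+C(\sqrt{kk'}+k'),\qquad\int q\log^2\frac qp\le C(k+k')(1+k+k').$$
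\end{lemma}

\begin{proof}
Put $S=\Sigma(x)$ and $C_t=tS+t^2(G-S)/\Delta$ for $0<t\le\Delta$. Let $\rho_t$ be the density of $N(x+tu,C_t)$, so that $\rho_\Delta=q$. Define
$$b_t^\circ=u-\tfrac t\Delta(G-S)\nabla\log\rho_t,\qquad
\tilde b_t=b_t^\circ+\tfrac12\dv\Sigma+\tfrac12(\Sigma-S)\nabla\log\rho_t.$$
Then $\tilde b_t\rho_t-\frac12\dv(\Sigma\rho_t)=u\rho_t-\frac12\dot C_t\nabla\rho_t$. Hence $\rho_t$ solves the Fokker--Planck equation with drift $\tilde b_t$ and the variable diffusion matrix $\Sigma$. By (R1) in the Appendix, there is a solution $Q$ of the corresponding martingale problem with marginals $\rho_t$.

Let $h_t=\sigma^{-1}(\tilde b_t-b)(X_t)$ and $h_t^\circ=\sigma(x)^{-1}b_t^\circ(X_t)$. Since the marginals are Gaussian, the norms in $L^8(Q)$ satisfy
$$\|X_t-x\|_8\le C\sqrt t(1+\sqrt k),\qquad\|\nabla\log\rho_t(X_t)\|_8\le C/\sqrt t,\qquad\|h_t^\circ\|_8\le C\sqrt{k/\Delta}.$$
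The Lipschitz bounds on the coefficients now give $\|h_t-h_t^\circ\|_4\le C(\jb x+k)$. If $1+\lambda_l$ are the eigenvalues of $S^{-1}G$, then
$$\frac12E_Q\int_0^\Delta|h_t^\circ|^2\de t=\frac\Delta2|\sigma(x)^{-1}u|^2+\frac12\sum_l\int_0^1\frac{t\lambda_l^2}{1+t\lambda_l}\de t=k.$$
By Girsanov's theorem, the log-density of $Q$ with respect to the law of the model is $\int_0^\Delta h\cdot\de W+\frac12\int_0^\Delta|h|^2\de t$, where $W$ is a $Q$-Brownian motion. Its first two moments under $Q$ therefore obey the stated bounds.

We pass to the endpoint by Jensen's inequality for the convex functions $z\log z$ and $z(\log^+z)^2$. The negative part of the logarithm is controlled by the entropy, because $z\log^2z\le2(z\log z-z+1)$ for $0<z\le1$.
\end{proof}

\begin{lemma}\label{change}
Let $(\nu,u)$ be a regular pair and let $Q$ be the law of the diffusion $(u,\Sigma_0)$ started at $x_0$. Suppose that the tests $\psi_n$ satisfy $\liminf E_Q(1-\psi_n)>0$. Then
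$$\limsup B_n(\psi_n)/n\le\int K\de\nu .$$
If $\Sigma_1\equiv\Sigma_0$, then also $\limsup B_n(\psi_n)/T\le J_1$. The hypothesis holds for all tests of level $e^{-a_n}$ if $J_0<\liminf a_n/T$, or if $Q=P_0$.
\end{lemma}

\begin{proof}
Girsanov's theorem and Lemma \ref{pairs} give $\log(\de Q/\de P_0)=T(J_0+o_Q(1))$ on $[0,T]$. Thus, for $\eps>0$ and any statistics $0\le Y_n\le1$,
\begin{equation}\label{transfer}
E_QY_n\le e^{(J_0+\eps)T}E_0Y_n+o(1).
\end{equation}
Taking $Y_n=\psi_n$ proves the last assertion. If $\Sigma_1\equiv\Sigma_0$, the same inequality holds with $J_1$ and $E_1$, and $Y_n=1-\psi_n$ proves the second assertion.

For the first, write $L_n=\log(\de P_0^n/\de P_1^n)=\sum_il_i$, where $l_i$ is the log-ratio of the transition densities. By (R2),
$$|l_i|\le C\big(1+|x_i-x_{i-1}|^2/\Delta+\Delta\jb{x_{i-1}}^2\big).$$
Suppose that $\Delta\jb x^2\le\eta\le1$. Under model $j$, the density of $(X_\Delta-x)/\sqrt\Delta$ lies between two fixed multiples of Gaussian densities. By Lemma \ref{step} with $k=0$ and Pinsker's inequality, it is within $C\sqrt\eta$ of $N(0,\Sigma_j(x))$ in $L^1$. Dominated convergence along subsequences shows that
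$E_0(l_i\mid x_{i-1}=x)\le K(x)+\eps$ for all such $x$, once $\eta$ is small.

Using Lemma \ref{onestep}(a), we obtain for a small fixed $\lambda>0$ and every $x$
$$\log E_0(e^{\lambda l_i}\mid x_{i-1}=x)\le\lambda\{K(x)+2\eps+C_\eta\Delta\jb x^2\}.$$
This follows from Taylor's formula in $\lambda$ when $\Delta\jb x^2\le\eta$, and from the bound on $|l_i|$ otherwise. Markov's inequality and Lemma \ref{onestep}(d) give
$$P_0\Big(L_n>n\int K\de\nu_n+4\eps n\Big)\le Ce^{-cn}.$$
By \eqref{transfer}, the $Q$-probability of this event tends to zero.

Under $Q$, the average oscillation of $X$ over the sampling intervals is at most $n^{-1}\int_0^T|u(X_t)|\de t+O_Q(\sqrt\Delta)=o_Q(1)$. As $K$ is Lipschitz, $\int K\de\nu_n\to\int K\de\nu$ in probability. Put $y=n(\int K\de\nu+5\eps)$ and apply \eqref{transfer} to $(1-\psi_n)1_{\{L_n\le y\}}$. This yields
$$E_Q(1-\psi_n)\le e^{(J_0+\eps)T+y}E_1(1-\psi_n)+o(1),$$
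which proves the claim because $T=o(n)$.
\end{proof}

\section{The test and the optimal error exponents}\label{test}

Define the residuals under the null by
$$Z_i=\Delta^{-1/2}\sigma_0(x_{i-1})^{-1}\{x_i-x_{i-1}-\Delta b_0(x_{i-1})\}.$$
Fix a small $\delta\le1/2$ for which Lemma \ref{onestep}(c) holds in the null model, and put
$$m_n=\lceil\bar a^{1/(2d+2)}\rceil,\qquad\delta_n=\min(\delta,\bar a/\sqrt n),\qquad M=\log(1/\Delta).$$
Let $\mathcal V_n$ consist of the functions $v=(\sigma_0\varphi,U)$ with $\sup_x|v(x)|\le\delta_n$, where the vector $\varphi$ and the symmetric matrix $U$ have entries in $\mathcal P_{m_n}$. Our statistics are
$$S_n=\max_{v\in\mathcal V_n}\ell_n(v),\qquad\ell_n(v)=\sum_{i=1}^n\{v\cdot\zeta(Z_i)-\Psi(v)\},$$
and
$$R_n=\sum_{i=1}^n\big\{\Delta\jb{x_{i-1}}^2+|Z_i|^21_{\{|Z_i|>M\}}\big\}.$$
The function $\ell_n$ is concave, and is the Gaussian quasi-log-likelihood ratio of a model with perturbed mean and covariance. The statistic $R_n$ detects long excursions and very large increments.

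Let $c_n$ and $c_n'$ be the $(1-e^{-a_n}/2)$-quantiles of $S_n$ and $R_n$ under $P_0$. The test $\psi_n^*$ accepts $H_0$ on
$$\mathcal E_n=\{S_n\le c_n,\ R_n\le c_n'\}.$$
It has level $e^{-a_n}$ for every $n$, and its definition involves no alternative.

\begin{lemma}\label{critical}
We have $c_n\le a_n+o(\bar a)$ and $c_n'\le C\bar a$.
\end{lemma}

\begin{proof}
By Lemma \ref{onestep}(a), for small $c$ the conditional null expectation of $\exp(c|Z_i|^21_{\{|Z_i|>M\}})$ is at most $\exp(\Delta+C\Delta^3\jb{x_{i-1}}^2)$. The Cauchy--Schwarz inequality and Lemma \ref{onestep}(d) give $E_0e^{cR_n}\le Ce^{CT}$ for a smaller $c$. Hence $P_0(R_n>C\bar a)\le e^{-a_n}/4$.

Fix $0<\lambda<1$. Strong convexity gives $\Psi(\lambda v)\le\lambda\Psi(v)-c\lambda(1-\lambda)|v|^2$. By Lemma \ref{onestep}(c),
$$E_0\exp\{\lambda\ell_n(v)-C_\lambda\Delta R_n\}\le1\qquad(v\in\mathcal V_n).$$
The set $\mathcal V_n$ is a symmetric convex body of dimension $N=O(\sqrt{\bar a})$. Let $\pi$ be its uniform probability and put $D=\int e^{\lambda\ell_n}\de\pi$. By Markov's inequality and the bound on $R_n$, we have $\log D\le a_n+o(\bar a)$ outside an event of null probability at most $e^{-a_n}/2$.

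We now shrink $\mathcal V_n$ towards a maximizer $\hat v$, as in Blum and Kalai (1999). For $\eta=\bar a^{-2}$, concavity, Jensen's inequality and the symmetry of $\pi$ give
$$D\ge\eta^N\int e^{\lambda\ell_n((1-\eta)\hat v+\eta v)}\pi(\de v)\ge\eta^N\exp\{\lambda(1-\eta)S_n-C\eta n\delta_n^2\}.$$
Since $N\log\bar a=o(\bar a)$ and $\eta n\delta_n^2\le1$, it follows that $c_n\le a_n/\lambda+o(\bar a)$. Let $\lambda\uparrow1$.
\end{proof}

We shall use polynomial approximation in the following form. Every $f\in C_c^\infty(\mathbb R^d)$ is a smooth function of $x/\jb x$, with compact support in the open unit ball. Its Chebyshev expansion on $[-1,1]^d$ converges in $C^3$ faster than any power of the degree. The derivatives of $\omega$ are $O(1/\jb x)$. Hence there are $f_n\in\mathcal P_{m_n-2}$ such that
\begin{equation}\label{approx}
|f_n-f|+\jb x\sum_{l=1}^3|\nabla^l(f_n-f)|\le1/\bar a\qquad\text{on }\mathbb R^d.
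\end{equation}
The entries of $\nabla f_n$ lie in $\mathcal P_{m_n}$, since $\partial_j\omega_l=(\delta_{jl}-\omega_j\omega_l)\omega_{d+1}$.

\begin{lemma}\label{accept}
The following estimates hold uniformly over the samples in $\mathcal E_n$.
\begin{itemize}
\item[(a)] We have $\sum_i|Z_i|^2\le Cn$. For every symmetric $U$ with entries in $\mathcal C$, we have $\sum_iU\cdot(Z_iZ_i^\top-I)=o(n)$.
\item[(b)] For $f\in C_c^\infty$ and any smooth $f_n$ satisfying \eqref{approx}, including $f_n=f$,
$$-\sqrt\Delta\sum_i\sigma_0\nabla f_n\cdot Z_i=T\int\mathcal Lf\,\de\nu_n+o(T).$$
\item[(c)] We have $\Lambda_n=n\int K\de\nu_n+o(n)$ for some statistic $\Lambda_n$ with $E_1e^{\Lambda_n}\le1$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Put $t=\sqrt{\bar a/n}=o(\delta_n)$. For polynomial $U$, the functions $(0,\pm tU)$ belong to $\mathcal V_n$. Therefore the sum in question is $O(c_n/t+nt)=o(n)$. The choice $U=I$ bounds $\sum_i|Z_i|^2$. Uniform approximation then gives the result in $\mathcal C$.

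(b) Expand each term of $\sum_i\{f_n(x_i)-f_n(x_{i-1})\}=O(1)$ to second order in $x_i-x_{i-1}=\Delta b_0+\sqrt\Delta\sigma_0Z_i$. The remainders add up to at most
$$C\sum_i\min(|x_i-x_{i-1}|^2,|x_i-x_{i-1}|^3)\le C(\Delta R_n+n\Delta^{3/2}M^3)=o(T).$$
Also $\sum_i|\Delta b_0|^2\le C\Delta R_n=o(T)$. By (a) and \eqref{approx}, the second order terms add up to $\frac T2\int\Sigma_0\cdot\nabla^2f\,\de\nu_n+o(T)$. The first order terms add up to $\sqrt\Delta\sum_i\sigma_0\nabla f_n\cdot Z_i+T\int b_0\cdot\nabla f\,\de\nu_n+o(T)$.

(c) Put
\begin{equation}\label{Y}
Y_i=Z_i+\sqrt\Delta\,\sigma_0^{-1}(b_0-b_1)(x_{i-1}).
\end{equation}
This is $\sigma_0^{-1}\sigma_1$ times the residual of the alternative model, and $|Y_i-Z_i|\le C_1\sqrt\Delta\jb{x_{i-1}}$. With $\Gamma=\sigma_0\Sigma_1^{-1}\sigma_0$, the log-density of $N(0,I)$ with respect to $N(0,\Gamma(x)^{-1})$ is
$$l(x,y)=K(x)+\tfrac12(\Gamma(x)-I)\cdot(yy^\top-I).$$
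Call $i$ good if $\sqrt\Delta\jb{x_{i-1}}\le M$ and $|Y_i|\le(1+C_1)M$. Let $\tilde l_i=l(x_{i-1},Y_i)$ for good $i$, and $\tilde l_i=0$ otherwise. We have $Ee^{l(x,\sigma_0^{-1}\sigma_1\xi)}=1$. For $\sqrt\Delta\jb x\le M$, the coupling in Lemma \ref{onestep}(b) thus gives
$$E_1(e^{\tilde l_i}\mid x_{i-1}=x)\le P_1(|Y_i|>M\mid x_{i-1}=x)+e^{CM\Delta^{1/8}}+Ce^{CM^2-c\Delta^{-1/4}}=1+o(1).$$
For other $x$ the expectation equals one. We may therefore take $\Lambda_n=\sum_i\tilde l_i-o(n)$, with a deterministic $o(n)$.

If $i$ is not good, then $\max(|Z_i|,\sqrt\Delta\jb{x_{i-1}})>M$. The sum of $|l(x_{i-1},Y_i)|$ over these indices is at most $CR_n$, and so is $\sum_i|Y_i-Z_i|^2$. On $\mathcal E_n$ it follows that $\sum_i\tilde l_i=\sum_il(x_{i-1},Z_i)+o(n)$. We conclude by (a) and $\mathcal A_3$.
\end{proof}

The first theorem concerns the speeds $n$ and $T$.

\begin{theorem}\label{main}
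Let $a_n/T\to r\in[0,\infty]$, and let $B_n$ denote either $B_n^*$ or $B_n(\psi_n^*)$. For every admissible alternative,
$$B_n/n\to F(r).$$
If $\Sigma_1\equiv\Sigma_0$ and $r<\infty$, then $B_n/T\to H(r)$. In particular, when $a_n=o(T)$, and hence at every fixed level,
$$B_n(\psi_n^*)/B_n^*\to1$$
for every admissible alternative different from the null.
\end{theorem}

\begin{proof}
Lemmas \ref{change} and \ref{pairs} give the upper bounds for $B_n^*$. It remains to bound $B_n=B_n(\psi_n^*)$ from below. Let $Q_n=P_1^n(\cdot\mid\mathcal E_n)$. By Jensen's inequality,
\begin{equation}\label{jensen}
E_1e^\Lambda\le1\quad\Longrightarrow\quad E_{Q_n}\Lambda\le B_n.
\end{equation}
With $\bar\nu_n=E_{Q_n}\nu_n$, Lemma \ref{accept}(c) gives
\begin{equation}\label{Kbound}
B_n/n\ge\int K\de\bar\nu_n-o(1).
\end{equation}
This settles the case $r=\infty$.

Let $r<\infty$, and start from an arbitrary subsequence. We have $\int\jb x^2\de\bar\nu_n\le c_n'/T\le C$. Along a further subsequence, $\bar\nu_n$ converges weakly to a law $\nu$ with finite second moment, and integrals of continuous functions of linear growth converge. For vector fields $\varphi$ with entries in $\mathcal P_{m_n}$, put
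$$\Phi_n(\varphi)=\frac{\sqrt\Delta}TE_{Q_n}\sum_i\sigma_0\varphi\cdot Z_i.$$
Since $\sqrt\Delta=o(\delta_n)$, we may use $v=(\sqrt\Delta\sigma_0\varphi,0)$ in the definition of $S_n$. Uniformly over such $\varphi$ with a given bound on $\sup|\varphi|$, we get
$$\Phi_n(\varphi)-\frac12\int|\sigma_0\varphi|^2\de\bar\nu_n\le r+o(1).$$
In particular $|\Phi_n(\varphi)|\le C\sup|\varphi|$.

By a diagonal argument we may assume that $\Phi_n(\varphi)\to\Phi(\varphi)$ for every fixed polynomial field. Scaling $\varphi$ gives $|\Phi(\varphi)|^2\le2r\int|\sigma_0\varphi|^2\de\nu$. By the Riesz theorem there is $u\in L^2(\nu)$ with $J_0\le r$ and
$$\Phi(\varphi)=\int\varphi\cdot(u-b_0)\de\nu.$$
For $f\in C_c^\infty$, the uniform bound on $\Phi_n$ implies $\Phi_n(\nabla f_n)\to\int\nabla f\cdot(u-b_0)\de\nu$. By Lemma \ref{accept}(b), this limit also equals $-\int\mathcal Lf\,\de\nu$. Thus $(\nu,u)$ is a stationary pair. Along the subsequence, \eqref{Kbound} gives $\liminf B_n/n\ge\int K\de\nu\ge F(r)$.

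If $\Sigma_1\equiv\Sigma_0$, then \eqref{Y} is the residual of the alternative. By Lemma \ref{onestep}(c), we may apply \eqref{jensen} to
$$\Lambda=\sum_i\big\{\sqrt\Delta\,\sigma_0\varphi\cdot Y_i-(\tfrac12+\eps)\Delta|\sigma_0\varphi|^2\big\}-C_\eps\Delta R_n .$$
Dividing by $T$ and then letting $\eps\downarrow0$, we obtain
$$\liminf B_n/T\ge\int\big\{\varphi\cdot(u-b_1)-\tfrac12|\sigma_0\varphi|^2\big\}\de\nu.$$
Polynomial fields in $\omega$ are dense in $L^2(\nu)$. The supremum of the right side is therefore $J_1\ge H(r)$.

Finally, $\mu_0$ has full support. Hence $F(0)>0$ if $\Sigma_1\not\equiv\Sigma_0$, and $H(0)>0$ if $b_1\not\equiv b_0$. This proves the last assertion.
\end{proof}

For finite $r$, the pair constructed above attains $F(r)$, and $\nu$ has a density by (R3). So $F(r)>0$ whenever $\mathcal Z$ is Lebesgue null. On the other hand, a single crossing point makes $F(\infty)=0$. The next theorem describes this case.

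\begin{theorem}\label{cross}
Suppose that the diffusion matrices cross, that $a_n/T\to\infty$ and that $a_n=o(n)$. Then
$$\lim_{n\to\infty}\frac{a_nB_n^*}{nT}=\lim_{n\to\infty}\frac{a_nB_n(\psi_n^*)}{nT}=\frac{\kappa^2}{16}.$$
\end{theorem}

\begin{proof}
Write $a=a_n$. In each half of the proof, $a'$ will be a positive constant times $nT/a$, so that $T\ll a'\ll n$. We put
$$s=\frac a{a+a'},\qquad\tau=\sqrt{s(1-s)}.$$

{\it Step 1: upper bound for $B_n^*$.}
Let $x_*$ attain the minimum defining $\kappa$, and write $\sigma_*=\sigma_0(x_*)$ and $A_*=A(x_*)$. Fix $\eps>0$ and $\vartheta>1$. Put
$$\Pi=(A_*^\top A_*)^{1/2}+\eps I,\qquad\kappa_\eps=\tr\Pi=\kappa+d\eps,\qquad a'=\frac{\vartheta\kappa_\eps^2nT}{16a},\qquad\gamma=\frac\tau{\sqrt\Delta}.$$
Then $\gamma\Delta\le\sqrt\Delta$. Also $\gamma T=\tau\sqrt{nT}$ is of order $\min(a,a')$, so $\gamma\to\infty$.

Write $y=\sigma_*^{-1}(x-x_*)$ and $G=(1-s)\Sigma_0+s\Sigma_1$. Let $Q$ be the law of the Markov chain started at $x_0$ with transition law
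$$N\big(x-\gamma\Delta\sigma_*\Pi y,\ \Delta G(x)\big).$$
Under $Q$, with independent standard normal vectors $\xi_i$,
$$y_i=(I-\gamma\Delta\Pi)y_{i-1}+\sqrt\Delta\,\sigma_*^{-1}G(x_{i-1})^{1/2}\xi_i .$$
Iteration and Burkholder's inequality give $\|y_i\|_m\le C_m(e^{-\eps\gamma\Delta i}+\gamma^{-1/2})$. Consequently
\begin{equation}\label{moments}
\frac1n\sum_iE_Q|y_{i-1}|^m\le C_m\{(\gamma T)^{-1}+\gamma^{-m/2}\},\qquad m\ge1.
\end{equation}
The conditional mean of $y_i^\top\Pi y_i-y_{i-1}^\top\Pi y_{i-1}$ is
$$-2\gamma\Delta(1+O(\sqrt\Delta))|\Pi y_{i-1}|^2+\Delta\{\kappa_\eps+O(|y_{i-1}|)\}.$$
The sum of the corresponding martingale differences has variance $O(T)$. Summing over $i$, we find
\begin{equation}\label{virial}
\sum_i|\Pi y_{i-1}|^2\le\frac n{2\gamma}(\kappa_\eps+o_Q(1)).
\end{equation}

Let $k_j,k_j'$ be the quantities in Lemma \ref{step} for this chain and model $j$. Set $(s_0,s_1)=(s,1-s)$ and $(a^0,a^1)=(a,a')$. As $G-\Sigma_j=\pm s_j(\Sigma_1-\Sigma_0)$, we have $k_j\le Cs_j|y|^2$ and
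$$k_j=\frac{s_j}2\big\{(1-s_j)|\Pi y|^2+s_j|A_*y|^2+O(|y|^3)\big\}\le\frac{s_j}2\{|\Pi y|^2+C|y|^3\}.$$
Moreover $s_jn/\gamma=4a^j/(\kappa_\eps\sqrt\vartheta)$. By \eqref{moments} and \eqref{virial},
$$\sum_ik_j\le(\vartheta^{-1/2}+o_Q(1))a^j,\qquad E_Q\sum_i(k_j+k_j^2)=O(a^j),\qquad E_Q\sum_i(k_j'+k_j'^2)=O(T).$$
Recall that $T=o(a^j)$. Lemma \ref{step} shows that the compensator of $\log(\de Q/\de P_j^n)$ is at most $\sum_ik_j+o_Q(a^j)$, and that its martingale part has variance $O(a^j)$. Therefore
\begin{equation}\label{both}
Q\Big(\log\frac{\de Q}{\de P_j^n}\le\vartheta^{-1/4}a^j\text{ for }j=0,1\Big)\to1.
\end{equation}
It follows that, uniformly over all tests,
$$e^{\vartheta^{-1/4}a}E_0\psi+e^{\vartheta^{-1/4}a'}E_1(1-\psi)\ge1-o(1).$$
At level $e^{-a}$ the first term tends to zero, so $B_n^*\le a'$ eventually. Let $\eps\downarrow0$ and $\vartheta\downarrow1$.

{\it Step 2: two directions for the sieve.}
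For the lower bound we may assume $\kappa>0$. Now fix $0<\vartheta<1$ and put $a'=\vartheta\kappa^2nT/(16a)$. We shall prove $P_1(\mathcal E_n)\le2e^{-a'}$. Choose $\eps>0$ so small that, with $\lambda=1/(1+\eps)$,
\begin{equation}\label{slack}
\lambda\big\{2\vartheta^{-1/2}(1-2d\eps/\kappa)-1-\eps\big\}>1.
\end{equation}

Put $N=(AA^\top+\eps^2I)^{-1/2}$ and $f_0=\frac12w\cdot Nw$. These are smooth functions of $x$. Since $A$ is bounded, $f_0\ge c|w|^2$, and the operator norm of $A^\top N$ is bounded by a constant less than one. On compact sets,
$$\sigma_0\nabla f_0=A^\top Nw+O(|w|^2).$$
Thus, for small $\eta>0$, the set $\{|w|\le2\eta\}$ is compact and $|\sigma_0\nabla f_0|\le|w|$ on it. On $\mathcal Z$, the inequality $z^2/\sqrt{z^2+\eps^2}\ge z-\eps$, applied to the singular values of $A$, gives
$$\mathcal Lf_0=\tfrac12\tr(A^\top NA)\ge\tfrac12(\kappa-d\eps).$$

Let $h=\chi w$, where $\chi$ is smooth, $0\le\chi\le1$, $\chi=1$ on $\{|w|\le\eta\}$ and $\chi=0$ on $\{|w|\ge2\eta\}$. Let $f=\varrho(f_0)$, where $\varrho$ is smooth, $0\le\varrho'\le1$ and $\varrho'=1$ near zero. We take $\varrho$ to vanish beyond a positive number so small that $f$ is supported in $\{|w|\le\eta\}$. Then $f$ and $h$ are smooth with compact support, and $g=\sigma_0\nabla f$ satisfies
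\begin{equation}\label{gh}
|g|\le|h|\le2\eta,\qquad h\cdot w\ge|h|^2.
\end{equation}

The function $\mathcal Lf$ is bounded and continuous, and equals $\mathcal Lf_0$ on $\mathcal Z$. The function $K$ is bounded away from zero outside each neighbourhood of $\mathcal Z$. Hence there is $\eta'>0$ such that $\int K\de\nu_n\le\eta'$ implies $\int\mathcal Lf\,\de\nu_n\ge\kappa/2-d\eps$. Put $\mathcal E_n'=\mathcal E_n\cap\{\int K\de\nu_n\le\eta'\}$. By Lemma \ref{accept}(c),
\begin{equation}\label{far}
P_1(\mathcal E_n\setminus\mathcal E_n')\le e^{-\eta'n+o(n)}\le e^{-a'}.
\end{equation}

Take polynomial approximations $f_n,h_n$ as in \eqref{approx}, and put $g_n=\sigma_0\nabla f_n$. Define
$$D_1=-\sum_ig\cdot Z_i,\qquad\tilde D_1=-\sum_ig_n\cdot Z_i,\qquad D_2=\sum_i\Big\{\frac{h\cdot(Z_iZ_i^\top-I)}{\sqrt2}-\frac{|h|^2}2\Big\}.$$
Lemma \ref{accept}(b) shows that on $\mathcal E_n'$
\begin{equation}\label{confined}
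\min(D_1,\tilde D_1)\ge\sqrt{nT}\,(\kappa/2-d\eps-o(1)).
\end{equation}

{\it Step 3: lower bound for $B_n(\psi_n^*)$.}
Consider $v=\lambda(-\tau g_n,sh_n)$. Since $\tau^2+s^2=s$, \eqref{gh} gives $|v|^2\le\lambda^2s(|h|^2+C/\bar a)$. Also $\sqrt s\le\sqrt{a/a'}=o(\bar a/\sqrt n)$. If $\eta$ was chosen small enough, then $v\in\mathcal V_n$ and $\Psi(v)\le\frac{1+\eps}2|v|^2$. By Lemma \ref{accept}(a), on $\mathcal E_n$ we have
$$c_n\ge\ell_n(v)\ge\lambda(\tau\tilde D_1+sD_2)-Csn/\bar a.$$
Here $sn/\bar a\le n/a'=O(a/T)$. Lemma \ref{critical} therefore yields
\begin{equation}\label{nullside}
\tau\tilde D_1+sD_2\le(1+\eps+o(1))a\qquad\text{on }\mathcal E_n.
\end{equation}

Next consider $\bar v=-\lambda(\tau g,(1-s)h)$. It is supported in $\{|w|\le2\eta\}$ and satisfies $|\bar v|^2\le\lambda^2(1-s)|h|^2$. Given $x_{i-1}=x$ in this compact set, Lemma \ref{onestep}(a),(b) and \eqref{Y} show two things under $P_1$. First, $\zeta(Z_i)$ has mean $(0,w(x))+O(\sqrt\Delta)$. Second, $Z_i$ is uniformly sub-Gaussian, and its law tends to $N(0,I)$ as $\eta,\Delta\to0$. For small $\eta$ and $\Delta$, the Hessian of the cumulant generating function of $\zeta(Z_i)$ is thus at most $(1+\eps/2)I$ on the ball of radius $2\eta$. Taylor's formula gives, for all $x$,
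$$\log E_1(e^{\bar v\cdot\zeta(Z_i)}\mid x_{i-1}=x)\le\bar v\cdot(0,w)+\tfrac{1+\eps}2|\bar v|^2+C\Delta\le-\tfrac\lambda2(1-s)|h|^2+C\Delta.$$
By successive conditioning,
\begin{equation}\label{altside}
E_1\exp\{\lambda(\tau D_1-(1-s)D_2)\}\le e^{CT}.
\end{equation}

We use \eqref{nullside} to eliminate $D_2$, and then apply \eqref{confined}. Since $\tau/s=\sqrt{a'/a}$ and $(1-s)a/s=a'$, on $\mathcal E_n'$ we obtain
\begin{align*}
\tau D_1-(1-s)D_2&\ge\frac\tau s\sqrt{nT}\,(\kappa/2-d\eps-o(1))-(1+\eps+o(1))a'\\
&=a'\big\{2\vartheta^{-1/2}(1-2d\eps/\kappa)-1-\eps-o(1)\big\}.
\end{align*}
As $T=o(a')$, Markov's inequality with \eqref{slack} and \eqref{altside} gives $P_1(\mathcal E_n')\le e^{-a'}$. Together with \eqref{far}, this shows $B_n(\psi_n^*)\ge a'-\log2$. Let $\vartheta\uparrow1$.
\end{proof}

Theorem \ref{cross} also determines the asymptotics of the integrals that define the power and R\'enyi divergences between the exact laws of the sample.

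\begin{corollary}
If the diffusion matrices cross, then for each fixed $0<s<1$
$$\int(\de P_0^n)^{1-s}(\de P_1^n)^s=\exp\Big\{-\Big(\frac\kappa2\sqrt{s(1-s)}+o(1)\Big)\sqrt{nT}\Big\}.$$
The smallest sum of the two error probabilities is $\exp\{-(\kappa/4+o(1))\sqrt{nT}\}$.
\end{corollary}

\begin{proof}
In Step 1 choose $a$ so that $a/a'=s/(1-s)$. By \eqref{both}, the integral is eventually at least
$$\tfrac12\exp\{-(1-s)a-sa'\}=\tfrac12\exp\big\{-\tfrac12\kappa_\eps\sqrt{\vartheta s(1-s)nT}\big\}.$$

Conversely, take $0=z_0<z_1<\dots<z_m<z_{m+1}=\infty$. For $1\le l\le m$, let $\mathcal E^l$ be the acceptance region for $a_n=z_l\sqrt{nT}$. Let $\mathcal E^0$ be empty and let $\mathcal E^{m+1}$ be the whole sample space. The sets $\mathcal E^{l+1}\setminus\mathcal E^l$ cover that space. By H\"older's inequality and Theorem \ref{cross}, the integral over the $l$th set is at most
$$\exp\big\{-\sqrt{nT}\,\big[(1-s)z_l+s\kappa^2/(16z_{l+1})-o(1)\big]\big\}.$$
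As the grid becomes finer and wider, the least of these brackets tends to $\inf_{z>0}\{(1-s)z+s\kappa^2/(16z)\}=\frac\kappa2\sqrt{s(1-s)}$.

The last assertion follows from Theorem \ref{cross} with $a_n=z\sqrt{nT}$ and $z\downarrow\kappa/4$.
\end{proof}

\section{Comparison with the $\phi$-divergence tests}\label{comparison}

We now show that no choice of $\phi$ in \eqref{phi} gives the optimality of Theorem \ref{main}. Consider
\begin{equation}\label{example}
\de X_t=-\alpha X_t\de t+e^{\beta\tanh(X_t)/2}\de W_t,\qquad\theta=(\alpha,\beta)\in[\tfrac12,2]\times[-1,1].
\end{equation}
All these models are admissible. The null $\theta_0=(1,0)$ is an Ornstein--Uhlenbeck process.

\begin{theorem}
Suppose that $n\Delta^2\to0$ and that the level is fixed. Let $\phi$ be twice continuously differentiable near $1$, with $\phi(1)=\phi'(1)=0$. In the model \eqref{example}, let $\psi_n$ reject for large values of $T_{\phi,n}$, or of $2\{\mathbb H(\theta_0)-\mathbb H(\hat\theta_n)\}$, with positive critical values bounded away from zero. Then, against every alternative with $\beta\ne0$,
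$$B_n(\psi_n)=o(n),\qquad\text{whereas}\qquad B_n(\psi_n^*)/n\to\int K\de\mu_0>0.$$
\end{theorem}

\begin{proof}
The second claim is part of Theorem \ref{main}. For $0<\eta<1/2$, let $\rho$ be the density of $(1-\eta)N(0,\eta)+\eta N(0,z)$, with $z$ chosen so that the variance is $1/2$. Put $u=\rho'/(2\rho)$. This drift satisfies $\mathcal A_1$, and $(\rho\,\de x,u)$ is a regular pair. Let $Q$ be the law of the corresponding diffusion. Since $K(0)=0$ and $K$ is bounded and continuous, $\int K\rho\to0$ as $\eta\to0$. By Lemma \ref{change}, it suffices to prove $\liminf E_Q(1-\psi_n)>0$ for each $\eta$.

Write $t_i=\tanh x_{i-1}$ and $Z_i(\alpha)=(x_i-x_{i-1}+\alpha\Delta x_{i-1})/\sqrt\Delta$. Then $\mathbb H_i=\frac12\{\beta t_i+e^{-\beta t_i}Z_i(\alpha)^2\}$. Under $Q$, all moments of $X_t$ are bounded in $t$, and
$$Z_i(\alpha)=\xi_i+\sqrt\Delta\{u(x_{i-1})+\alpha x_{i-1}\}+O_{L^m}(\Delta)$$
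for every $m$, where $\xi_i$ are the normalized Brownian increments. Since $n\Delta^2\to0$, we have, uniformly in $\alpha$,
\begin{align*}
\partial_\beta\mathbb H(\alpha,0)&=\tfrac12\sum_it_i(1-\xi_i^2)+o_Q(\sqrt n),\\
\partial_\alpha\mathbb H(1,0)&=\sqrt\Delta\sum_ix_{i-1}\xi_i+\int_0^T\chi(X_t)\de t+o_Q(\sqrt T),
\end{align*}
where $\chi(x)=x(u(x)+x)$.

The choice of the variance gives $\int\chi\rho=0$. Let $V'(x)=-2\rho(x)^{-1}\int_{-\infty}^x\chi\rho$. Then $\frac12V''+uV'=-\chi$, and $V,V',V''$ have polynomial growth. By It\^o's formula,
$\int_0^T\chi(X_t)\de t=\sqrt\Delta\sum_iV'(x_{i-1})\xi_i+o_Q(\sqrt T)$. The martingale central limit theorem shows that
$$\Xi_n=\big(T^{-1/2}\partial_\alpha\mathbb H(\theta_0),\ n^{-1/2}\partial_\beta\mathbb H(\theta_0)\big)$$
converges under $Q$ to a centered Gaussian vector.

With probability tending to one, throughout the parameter set,
$$\partial_\beta^2\mathbb H\ge cn,\qquad\partial_\alpha^2\mathbb H\ge cT,\qquad|\partial_\alpha\partial_\beta\mathbb H|\le C\sqrt{nT}.$$
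Using the minimizing property first in $\beta$ and then in $\alpha$, we get
$$\sqrt n|\hat\beta_n|+\sqrt T|\hat\alpha_n-1|\le C|\Xi_n|+o_Q(1).$$
Convexity in each variable then gives
$$\mathbb H(\theta_0)-\mathbb H(\hat\theta_n)\le|\hat\beta_n\,\partial_\beta\mathbb H(1,0)|+|(\hat\alpha_n-1)\,\partial_\alpha\mathbb H(1,\hat\beta_n)|\le C|\Xi_n|^2+o_Q(1).$$
Furthermore,
$$|\mathbb H_i(\hat\theta_n)-\mathbb H_i(\theta_0)|\le n^{-1/2}(C|\Xi_n|+o_Q(1))(1+Z_i(1)^2+x_{i-1}^2).$$
The maximum of these differences tends to zero in probability, and $\phi(e^y)=O(y^2)$ near zero. By the law of large numbers, $T_{\phi,n}\le C|\Xi_n|^2+o_Q(1)$ as well. A centered Gaussian law charges every neighbourhood of the origin. Hence both tests accept with $Q$-probability bounded away from zero.
\end{proof}

The defect can be repaired without losing the chi squared calibration, in the manner of the power enhancement of Fan {\it et al.} (2015). Reject when either the test based on $T_{\phi,n}$ or the test $\psi_n^*$ with $a_n=\log T$ rejects. The size increases by at most $1/T$ and the power does not decrease. By Theorem \ref{main}, the combined test has the optimal fixed level exponent against every admissible alternative.

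\section{Other levels and other classes of diffusion processes}\label{scope}

Theorems \ref{main} and \ref{cross} identify the leading term of $B_n^*$, and prove $B_n(\psi_n^*)/B_n^*\to1$, whenever the relevant limit is positive. For $a_n=o(T)$ this covers every admissible alternative. For $a_n\gg T$ it covers those with $\inf K>0$ and those which cross with $\kappa>0$. If the diffusion matrices are tangent at a crossing point, we prove only $a_nB_n^*=o(nT)$ in this range.

We have not treated levels $e^{-cn}$ or composite null hypotheses. Condition $\mathcal A_2$ also excludes degenerate or unbounded diffusion coefficients, such as that of the CIR model.

\section{Appendix}

We use three published results in the following forms.
\begin{itemize}
\item[(R1)] (Trevisan, 2016, Theorem 2.5.) Let a weakly continuous curve of probability measures $\rho_t$, $0\le t\le t_0$, solve a Fokker--Planck equation whose coefficients are integrable against $\rho_t(\de x)\de t$. Then the corresponding martingale problem has a solution with marginals $\rho_t$.
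\item[(R2)] (Menozzi {\it et al.}, 2021, Theorem 1.2 and Remark 1.3.) Under $\mathcal A_1$ and $\mathcal A_2$, for $\Delta\le1$, the transition density has two-sided Gaussian bounds centered at the flow of $b$. The flow moves $x$ by $O(\Delta\jb x)$. Thus the density $\hat p$ of $(X_\Delta-x)/\sqrt\Delta$ satisfies
$$C^{-1}e^{-C|z|^2-C\Delta\jb x^2}\le\hat p(z)\le Ce^{-c|z|^2+C\Delta\jb x^2}.$$
\item[(R3)] (Bogachev {\it et al.}, 1996.) Let a probability $\nu$ solve a stationary Fokker--Planck equation with a bounded, Lipschitz, uniformly elliptic diffusion matrix and a drift in $L^2(\nu)$. Then $\nu$ has a density $\rho$ with $\sqrt\rho\in H^1(\mathbb R^d)$.
\end{itemize}

\begin{lemma}\label{onestep}
In an admissible model started at $x$, put $Z=\sigma(x)^{-1}(X_\Delta-x-\Delta b(x))/\sqrt\Delta$ and $\xi=W_\Delta/\sqrt\Delta$.
\begin{itemize}
\item[(a)] $Ee^{c|Z|^2}\le Ce^{C\Delta^3\jb x^2}$.
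\item[(b)] If $\Delta\jb x\le1$, then $E|Z-\xi|^2\le C(\Delta+\Delta^2\jb x^2)$ and $|E\zeta(Z)|\le C\Delta\jb x$. If $\Delta\jb x\le\Delta^{1/4}$, then $P(|Z-\xi|>\Delta^{1/8})\le Ce^{-c\Delta^{-1/4}}$.
\item[(c)] There is $\delta>0$ such that, for each $\eps>0$, all sufficiently small $\Delta$, all $x$ and all $|v|\le\delta$,
$$\log Ee^{v\cdot\zeta(Z)}\le\Psi(v)+\eps|v|^2+C_\eps\Delta^2\jb x^2.$$
\item[(d)] Starting from $x_0$, we have $E\exp(c\Delta\sum_i\jb{x_{i-1}}^2)\le Ce^{CT}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $N_t=\int_0^t\sigma(X_s)\de W_s$ and $N^*=\sup_{t\le\Delta}|N_t|$. The exponential martingale inequality shows that $N^*/\sqrt\Delta$ is uniformly sub-Gaussian. Gronwall's lemma gives $\sup_{t\le\Delta}|X_t-x|\le C(\Delta\jb x+N^*)$. Hence
$$Z=\sigma(x)^{-1}N_\Delta/\sqrt\Delta+O\big(\Delta^{3/2}\jb x+\sqrt\Delta N^*\big).$$
This proves (a) and, by the It\^o isometry, the first bound in (b). The second follows from $EN_\Delta=0$ and $E\Sigma(X_t)=\Sigma(x)+O(\Delta\jb x)$, which is a consequence of It\^o's formula. For the third, note that $P(N^*>\Delta^{1/4})\le Ce^{-c/\sqrt\Delta}$. On the complementary event, the martingale $\Delta^{-1/2}\int(\sigma(X_t)-\sigma(x))\de W_t$ has quadratic variation $O(\sqrt\Delta)$. The exponential inequality then gives the bound.

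For (c), choose $\delta$ so that $|\zeta(z)|^2e^{\delta|\zeta(z)|}\le Ce^{c|z|^2/2}$, with $c<1/2$ as in (a). Consider
$$D(v)=Ee^{v\cdot\zeta(Z)}-Ee^{v\cdot\zeta(\xi)}.$$
Suppose that $\Delta\jb x\le\eta$. Then $D(0)=0$ and $|\nabla D(0)|\le C\Delta\jb x$. By (a), (b) and uniform integrability, the Hessian of $D$ has norm at most $\eps$ on $|v|\le\delta$ if $\eta$ is small. Thus $|D(v)|\le\eps|v|^2+C_\eps\Delta^2\jb x^2$, which suffices because $\Psi\ge0$. If $\Delta\jb x>\eta$, then (a) bounds the left side of (c) by $C+C\Delta^3\jb x^2\le C_\eta\Delta^2\jb x^2$.

Finally, by $\mathcal A_1$ and It\^o's formula, $\exp\{ce^{c'(t-\Delta)}|X_t|^2-Ct\}$ is a supermartingale on $[0,\Delta]$ for small $c,c'>0$. Hence $Ee^{c|X_\Delta|^2}\le\exp\{ce^{-c'\Delta}|x|^2+C\Delta\}$. Iteration proves (d).
\end{proof}

\begin{lemma}\label{pairs}
For a regular pair $(\nu,u)$, the diffusion $(u,\Sigma_0)$ does not explode and satisfies the ergodic theorem, with invariant law $\nu$, from every starting point. The only stationary pair with $J_0=0$ is $(\mu_0,b_0)$. For $r>0$, the infima defining $F(r)$ and $H(r)$ may be restricted to regular pairs with $J_0<r$. Moreover, $F(\infty)=\inf K$.
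\end{lemma}

\begin{proof}
By (R1) and local uniqueness, the diffusion started from $\nu$ does not explode and has all marginals equal to $\nu$. By ellipticity it does not explode from any point. A nondegenerate diffusion with an invariant probability is positive recurrent, has no other invariant probability, and satisfies the ergodic theorem from every point (Khasminskii, 2012, Chapter 4). This proves the first two assertions.

The functionals $J_0$, $J_1$ and $\int K\de\nu$ are convex in $(\nu,u\nu)$. Mixing with $(\mu_0,b_0\mu_0)$ therefore reduces the infima to pairs with $J_0<r$. For such a pair, let $\rho$ be the density given by (R3). The field $\jmath=u\rho-\frac12\dv(\Sigma_0\rho)$ is divergence free, and $D=(|\jmath|^2+|\nabla\rho|^2)/\rho$ is integrable, with $0/0=0$.

Let a subscript $\eps$ on $\rho,\jmath,D$ denote convolution with $N(0,\eps I)$, and put
$$u^\eps=\{\jmath_\eps+\tfrac12\dv(\Sigma_0\rho_\eps)\}/\rho_\eps .$$
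Then $(\rho_\eps\de x,u^\eps)$ is a regular pair, because the Cauchy--Schwarz inequality gives
$$|\sigma_0^{-1}(u^\eps-b_j)|^2\rho_\eps\le CD_\eps+C\jb x^2\rho_\eps .$$
As $\eps\to0$, the right side converges almost everywhere and in $L^1$. The left side converges almost everywhere to $|\sigma_0^{-1}(u-b_j)|^2\rho$. Hence $J_0$ and $J_1$ converge, and so does $\int K\rho_\eps$.

Finally, every Gaussian density $\rho$ forms a regular pair with $u=\dv(\Sigma_0\rho)/(2\rho)$. Concentrating $\rho$ near an arbitrary point gives $F(\infty)=\inf K$.
\end{proof}

\end{document}
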